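# Tight Lower Bounds for Dynamic Batching of Online Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider that serves requests in order of arrival can lower its processing cost by grouping them, at the price of making them wait. Bhimaraju, Etesami and Varshney studied the sum of waiting time and processing cost for monotone subadditive cost functions, classified by a curvature $\Gamma\in[1/2,1]$. They placed the best deterministic competitive ratio between $1/\Gamma$ and $1+1/\Gamma$, and asked how this gap could be closed. We close it for every $\Gamma\in[2/3,1)$. In the worst case over cost functions of that curvature, the best deterministic ratio is exactly $1+1/\Gamma$, so their algorithm is optimal. For $\Gamma\in[1/2,2/3)$, we reduce the worst-case gap from $1$ to less than $0.382$. At $\Gamma=1/2$, where the upper bound is $3$, we raise the lower bound from $2$ to $2.754$. All our bounds apply to deterministic algorithms that know the cost function and may process any initial part of the queue.

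## 1. Introduction

When requests are cheaper to process together than separately, a provider has two decisions to make: when to start a batch, and how much of the queue to put in it. Both must be made without knowing future arrivals.

The WaitTillAlpha (WTA) algorithm of Bhimaraju, Etesami and Varshney (2023) makes only the first decision. It empties the queue whenever the accumulated waiting time reaches a fixed multiple of the processing cost. If merging two batches never brings their cost below a fraction $\Gamma$ of the separate costs, WTA can be tuned to be $(1+1/\Gamma)$-competitive. The lower bound in that paper is $1/\Gamma$. Its authors leave open whether the gap calls for a better analysis, a better algorithm or a better lower bound. Two situations show where the difficulty lies.

**Cheap requests behind an expensive one.** If requests are served in order, one expensive request can hold up many cheap ones. Waiting can then become very costly although the processing cost hardly changes.

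**An expensive request at the back of the queue.** Suppose a batch is priced by its most demanding member, as when items share an oven. Leaving the last request behind pays off if a similar one follows, and wastes a run otherwise.

We show that the losses from these two situations add up. For $\Gamma\in[2/3,1)$, they account for all of WTA's guarantee.

### 1.1. Other related work

A constant processing cost gives the TCP acknowledgement problem, whose optimal deterministic ratio is $2$ (Dooly et al., 2001). Bhimaraju and Varshney (2022) considered costs that depend on the batch size. The bound $1/\Gamma$ of Bhimaraju et al. (2023) improves on their lower bound and, to our knowledge, is the best earlier one for the present model.

Recent work obtains the optimal deterministic ratio $2$ in neighbouring models. Lu et al. (2026) allow monotone subadditive costs but charge only the longest wait in each batch. Liu et al. (2026) match one tuple at a time, at a cost determined by the queue lengths. Our results show that ratio $2$ is not attainable in general when every request's wait is charged and batches have subadditive costs.

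The closest techniques come from online joint replenishment. Buchbinder et al. (2008) proved a lower bound of $2.64$ for that problem, and Bienkowski et al. (2014) raised it to $2.754$. We borrow their device of concatenating phases with rapidly growing numbers of requests. Their bounds do not transfer directly, because their offline schedule abandons orders from early phases until the end, which in-order service forbids. Theorem 3 nevertheless arrives at the same constant as Bienkowski et al., by a different construction. Bounding the optimum by an average of schedules is an idea of Dooly et al. (2001), also used by Bhimaraju et al. (2023).

### 1.2. Contributions

All results concern deterministic algorithms, in-order service and monotone subadditive costs. The theorems describe the worst case over cost functions of a given curvature.

- For $\Gamma\in[2/3,1)$, the optimal competitive ratio is exactly $1+1/\Gamma$ (Theorem 1).
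- For $\Gamma\in[1/2,2/3)$, it is at least $\max\{5/2,\,(3+\sqrt{4/\Gamma-3})/2\}$, which is within $0.382$ of WTA's guarantee (Theorem 2).
- For $\Gamma=1/2$, it is at least $2.754$ (Theorem 3).
- For submodular costs, we obtain the weaker lower bounds $2$ for every $\Gamma<1$ (Corollary 1) and $2.618$ for $\Gamma=1/2$ (Theorem 2).

### 1.3. Organization

Sec. 2 gives the model. Sec. 3 reduces lower bounds to a finite game in which time plays no role. Sec. 4 proves the tight bound, and Sec. 5 treats smaller curvature. Sec. 6 works through an example, and Sec. 7 lists open questions.

## 2. Model

We use the model of Bhimaraju et al. (2023). Samples arrive at times $a_1\le\dots\le a_n$, each with a feature from a finite set $\mathcal F$. Processing a batch whose features form the multiset $\mathcal X$ costs $f(\mathcal X)\ge0$. Unions of multisets add multiplicities.

**Assumption 1.** We have $f(\emptyset)=0$ and $f(\mathcal X)\le f(\mathcal X\cup\mathcal Y)\le f(\mathcal X)+f(\mathcal Y)$ for all $\mathcal X,\mathcal Y$.

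**Assumption 2.** Sample $i$ is processed at a time $d_i\ge a_i$, and $a_i\le a_j$ implies $d_i\le d_j$.

Our instances have distinct arrival times, so the treatment of ties does not matter. A schedule with batches $\mathcal B_1,\mathcal B_2,\dots$ costs
$$J=\sum_i(d_i-a_i)+\sum_jf(\mathcal B_j).$$
We omit the normalization by $n$, which cancels in every ratio. The *curvature* of $f$ is
$$\Gamma(f)=\inf_{f(\mathcal X)+f(\mathcal Y)>0}\frac{f(\mathcal X\cup\mathcal Y)}{f(\mathcal X)+f(\mathcal Y)}\in[1/2,1].$$

An online algorithm knows $f$ but has no information about future arrivals. It is $\rho$-competitive if $J^{\rm alg}\le\rho J^{\rm opt}$ on every instance, where $J^{\rm opt}$ is the least cost of a schedule satisfying Assumption 2.

**Definition 1.** Let $\rho(f)$ be the infimum of the competitive ratios of deterministic online algorithms for $f$. Let $\rho^*(\Gamma)$ be the supremum of $\rho(f)$ over all finite feature sets and all $f$ of curvature $\Gamma$ satisfying Assumption 1.

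The only result we import is Corollary 1(iii) of Bhimaraju et al. (2023): under Assumptions 1 and 2, WTA with parameter $\Gamma(f)$ is $(1+1/\Gamma(f))$-competitive. Hence
$$\rho^*(\Gamma)\le1+1/\Gamma.\tag{1}$$

**Lemma 1.** The function $\rho^*$ is nonincreasing.

*Proof.* Let $1/2\le\Gamma<\Gamma(f)$ and $\theta=\log_2(2\Gamma)\in[0,1)$. Introduce a new feature, and charge an extra $m^\theta$ for a batch containing $m$ copies of it, where $0^\theta=0$. The extra charge satisfies Assumption 1. Its curvature is $\Gamma$, since $(a+b)^\theta\ge2^{\theta-1}(a^\theta+b^\theta)$ with equality at $a=b$. The combined function $f'$ therefore has curvature exactly $\Gamma$. Instances without the new feature show that $\rho(f')\ge\rho(f)$. ∎

## 3. The Cutting Game

The *cutting game* for $f$ is played in rounds. In each round, an adversary appends a nonempty finite *block* of items to a sequence, each item having a feature. The player then places a *cut* immediately after one item of the new block. It pays $f$ of the items between its previous cut and the new cut. The initial cut is at the start of the sequence. The adversary may stop only after a block of length one, so every item is eventually paid for.

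Let $P$ be the player's total payment. Let $Q$ be the least total payment achievable in hindsight on the same blocks, again with one cut per block. An adversary strategy *forces* $\kappa>0$ if it stops within a bounded number of rounds and every play has $P>0$ and $P\ge\kappa Q$.

A feature $o$ is a *filler* if $f(\{o\})=0$. By Assumption 1, adding fillers to a batch leaves its cost unchanged. We call $f$ *sublinear* if $\Phi(n)/n\to0$, where $\Phi(n)=\max_{|\mathcal X|\le n}f(\mathcal X)$.

The key lemma says that waiting adds a full unit to any ratio forced in this game.

**Lemma 2.** Suppose that $f$ satisfies Assumption 1, has a filler and is sublinear. If some strategy forces $\kappa$, then $\rho(f)\ge1+\kappa$.

Before proving it, we note a consequence that already improves on $1/\Gamma$ for $\Gamma>1/2$.

**Corollary 1.** For every $\Gamma\in[1/2,1)$, some submodular $f$ on two features has curvature $\Gamma$ and $\rho(f)\ge2$.

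*Proof.* Take one filler and one other feature. Let $f=m^\theta$, where $m$ counts the non-fillers and $\theta=\log_2(2\Gamma)$. This function is submodular and sublinear, and has curvature $\Gamma$. Presenting a single non-filler and stopping forces $\kappa=1$. ∎

### 3.1. Proof of Lemma 2

The strategy has finitely many possible plays. So there are constants $c>0$ and $\ell$ such that every play has $P\ge c$ and at most $\ell$ items.

Fix a deterministic online algorithm and a positive integer $K$. We play the game $K$ times in succession, reading the player's moves from the algorithm. Number all the rounds $j=1,\dots,R$, where $R\le K\ell$, and put $\tau_0=0$.

**The arrivals.** Suppose the block of round $j$ is $(x_1,\dots,x_k)$. Let $m_j$ be $k$ plus the number of samples released in earlier rounds, and set
$$N_j=Km_j,\qquad \sigma_j=\tau_{j-1}+\frac1{K(m_j+N_j)}.$$
At distinct times in $(\tau_{j-1},\sigma_j]$, release $x_1$, then $N_j$ extra fillers, then $x_2,\dots,x_k$.

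Let $\tau_j$ be the later of $\sigma_j$ and the time at which the algorithm would process $x_1$ if nothing further arrived. This time is finite for a valid algorithm. Later rounds arrive strictly after $\tau_j$, so they do not affect what the algorithm does up to that time. The player's cut is placed after the last $x_i$ processed by time $\tau_j$.

Let $P_{\rm tot}$ and $Q_{\rm tot}$ be the sums of $P$ and $Q$ over the $K$ plays, and put
$$W=\sum_jN_j(\tau_j-\sigma_j).$$

**The online cost.** The block items processed in $(\tau_{j-1},\tau_j]$ are exactly those between two consecutive cuts. By subadditivity, the algorithm's processing cost is at least $P_{\rm tot}$. By Assumption 2, the extra fillers of round $j$ wait throughout $[\sigma_j,\tau_j)$. Thus
$$J^{\rm alg}\ge W+P_{\rm tot}\ge cK.\tag{2}$$

**Two offline schedules.** In any schedule, each interval $(\tau_{j-1},\sigma_j]$ contributes at most $1/K$ to the waiting time. Together these intervals contribute at most $\ell$.

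The *late* schedule processes everything in one batch at time $\tau_R$. It has $m_j+N_j=(1+1/K)N_j$ samples waiting during $(\sigma_j,\tau_j)$, and its batch contains at most $K\ell$ non-fillers. Hence
$$J^{\rm late}\le(1+1/K)W+\ell+\Phi(K\ell).$$

The *early* schedule follows the best cuts in hindsight for each play. At time $\sigma_j$, it processes the queue up to the chosen cut in block $j$, together with that round's extra fillers. This respects Assumption 2, because those fillers directly follow $x_1$. At most $m_j=N_j/K$ samples then wait during $(\sigma_j,\tau_j)$. Hence
$$J^{\rm early}\le Q_{\rm tot}+W/K+\ell.$$

Using $\kappa Q_{\rm tot}\le P_{\rm tot}$ and (2), we obtain
$$(1+\kappa)J^{\rm opt}\le J^{\rm late}+\kappa J^{\rm early}\le\Big(1+\frac{1+\kappa}{K}+\frac{(1+\kappa)\ell+\Phi(K\ell)}{cK}\Big)J^{\rm alg}.$$
The factor in parentheses tends to $1$ as $K\to\infty$. ∎

**Remark 1.** Since $J^{\rm alg}\to\infty$, the lemma also holds if the definition of competitiveness allows an additive constant.

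## 4. A Tight Lower Bound for the Competitive Ratio

**Theorem 1.** For every $\Gamma\in[2/3,1)$,
$$\rho^*(\Gamma)=1+\frac1\Gamma .$$

At $\Gamma=1$ the cost is additive and processing on arrival is optimal. So $\rho^*$ tends to $2$ as $\Gamma\uparrow1$ and then drops to $1$.

We first define the cost function. Fix $\Gamma\in[1/2,1)$ and write
$$r=1/\Gamma,\qquad\delta=r-1\in(0,1].$$
The features are finitely many nonnegative reals, including $0$ and at least one positive number. Define
$$T(x_1,\dots,x_n)=\max\Big\{\sum_i\Gamma^{k_i}x_i:\ k_i\in\{0,1,\dots,\infty\},\ \sum_i2^{-k_i}\le1\Big\},$$
where $\Gamma^\infty=2^{-\infty}=0$. The maximum exists by compactness. The constraint is Kraft's inequality, and the same objective appears in prefix coding with exponential length costs (Campbell, 1965; Baer, 2006). For $\Gamma=1/2$, the value of $T$ is simply $\max_ix_i$.

**Lemma 3.** The function $T$ satisfies Assumption 1, has curvature $\Gamma$, has the filler $0$ and is sublinear. Moreover:

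(i) $T(a)=a$ and $T(a,b)=\max\{a,b,\Gamma(a+b)\}$;

(ii) if $T(a,b)\le\delta c$, then $T(a,b,c)=c$.

**Lemma 4.** Let $\Gamma\in(2/3,1)$ and $0<\kappa<1/\Gamma$. On a suitable finite feature set, some strategy forces $\kappa$ for $T$.

We prove these lemmas in Secs. 4.1 and 4.2, after deducing the theorem.

*Proof of Theorem 1.* For $\Gamma>2/3$, Lemmas 2–4 give $\rho^*(\Gamma)\ge1+\kappa$ for all $\kappa<1/\Gamma$. Letting $\Gamma\downarrow2/3$ and applying Lemma 1 gives $\rho^*(2/3)\ge5/2$. The matching upper bound is (1). ∎

### 4.1. Proof of Lemma 3

Giving new items the exponent $\infty$ proves monotonicity. Restricting feasible exponents for $\mathcal X\cup\mathcal Y$ to each part proves subadditivity. For (i), either one exponent is $0$ and the other is $\infty$, or both are at least $1$. In particular, $0$ is a filler.

Take optimal exponents for $\mathcal X$ and for $\mathcal Y$, and increase them all by one. The result is feasible for the union, so $T(\mathcal X\cup\mathcal Y)\ge\Gamma(T(\mathcal X)+T(\mathcal Y))$. Since $T(x,x)=2\Gamma x$, the curvature is exactly $\Gamma$.

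Let $\gamma=\log_2r\in(0,1]$. By concavity, $\sum_i\Gamma^{k_i}=\sum_i(2^{-k_i})^\gamma\le n^{1-\gamma}$. So $T$ is sublinear.

For (ii), note that $c\ge a,b$. By rearrangement, we may assume that $c$ has the smallest exponent. If that exponent is $0$, the value is $c$. If it is at least $2$, lowering it to $1$ preserves feasibility. If it is $1$, the other two exponents have Kraft sum at most $1/2$, so those items contribute at most $\Gamma T(a,b)$. The value is then at most $\Gamma(1+\delta)c=c$. ∎

### 4.2. Proof of Lemma 4

The adversary uses blocks made of a *head* $h_n$ and a *tail* $g_n$. These are positive numbers, and with $g_0=0$ they will satisfy
$$T(g_{n-1},h_n)\le\delta g_n.\tag{3}$$
By Lemma 3(ii), each tail can then be processed with its own head and the previous tail at no extra cost.

> **Strategy 1.** For $n=1,\dots,L$, present the block $(h_n,g_n)$.
>
> - If the player *splits* a block by cutting after its head, present the block $(0)$ and stop.
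> - If the player splits none of the $L$ blocks, present the block $(g_L/\delta)$ and stop.

Let $A_n=g_1+\dots+g_n$. Let $B_n$ be the least cost of placing one cut in each of the first $n$ blocks, with the last cut after $h_n$. Put $A_0=B_0=0$. Then
$$B_n\le B_{n-1}+T(g_{n-1},h_n)\qquad(n\ge1),\tag{4}$$
$$B_n\le B_{n-2}+g_{n-1}+h_n\qquad(n\ge2).\tag{5}$$
For (5), extend the cuts defining $B_{n-2}$ by cuts after $g_{n-1}$ and $h_n$, and use $T(g_{n-2},h_{n-1},g_{n-1})=g_{n-1}$.

If the player splits block $n$, it pays for $h_n$ and $g_n$ separately. In hindsight one can cut after $h_{n-1}$ and then after $g_n$. Thus
$$P\ge A_n+h_n,\qquad Q\le B_{n-1}+g_n.\tag{6}$$
If the player never splits, the identity $T(g_L,g_L/\delta)=g_L/\delta$ gives
$$P\ge A_L+g_L/\delta,\qquad Q\le B_L+g_L/\delta.\tag{7}$$

Given (3), relations (4)–(7) hold for every $\Gamma\in[1/2,1)$. From now on assume $\Gamma>2/3$, so that $\delta<1/2$ and $r<3/2$.

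**The invariant.** We construct $h_n$ together with a *deficit* $t_n$, starting from $t_0=0$. The tail is always defined by
$$\delta g_n=g_{n-1}+h_n-t_{n-1}.\tag{8}$$
Along with (3), we maintain
$$rB_n\le A_n-g_n+t_n,\tag{9}$$
which holds for $n=0$. Combining (8) with (9) for $n-1$ gives
$$r(B_{n-1}+g_n)\le A_{n-1}-g_{n-1}+t_{n-1}+g_n+\delta g_n=A_n+h_n.\tag{10}$$

By (6) and (10), a player who splits has $P\ge rQ$. For a player who never splits, (7), (9) and $r/\delta=1+1/\delta$ give
$$rQ\le A_L+t_L+g_L/\delta\le P+t_L\le(1+t_L/g_L)P.$$
It therefore suffices to make $u_n:=t_n/g_n$ tend to zero.

Start with $h_1=\delta$, $g_1=1$ and $t_1=r\delta$. Then (3), (8) and (9) hold, and $u_1=r\delta<3/4$. We continue in three stages.

**Stage 1: bringing $u_n$ down to $\delta$.** While $u_{n-1}>\delta$, put
$$h_n=2g_{n-1},\qquad t_n=t_{n-1}+h_n.$$
Write $u=u_{n-1}$ and suppose inductively that $u\le r\delta$.

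Since $\Gamma>2/3$, we have $T(g_{n-1},h_n)=\Gamma(g_{n-1}+h_n)=3\Gamma g_{n-1}$. By (8), $\delta g_n=(3-u)g_{n-1}$. So (3) is equivalent to $u\le3(1-\Gamma)=3\delta/r$, which holds because $r^2<3$. From (4) and (9) for $n-1$,
$$rB_n\le rB_{n-1}+g_{n-1}+h_n\le A_{n-1}+t_{n-1}+h_n,\tag{11}$$
which is (9). Finally,
$$u_n=\delta\,\frac{2+u}{3-u}\le\delta\max\{1,2u\}.$$
Indeed, the fraction is at most $1$ for $u\le1/2$. For $u\in[1/2,2]$ it is at most $2u$, because $(2u-1)(u-2)\le0$. As $2\delta<1$, the bound $u_n\le r\delta$ persists and the stage ends after finitely many rounds.

**Stage 2: one transition round.** Let $m\ge2$ be the first index with $u_{m-1}\le\delta$. Put
$$h_m=c:=\delta g_{m-1},\qquad t_m=t_{m-1}+h_m.$$
Since $t_{m-1}\le c$, we have $t_m\le2c$, and (8) gives $\delta g_m\ge g_{m-1}$. In particular, $g_m\ge c/\delta^2$. Also
$$T(g_{m-1},h_m)=g_{m-1}=\Gamma(g_{m-1}+h_m).$$
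The first equality gives (3), and the second gives (9) as in (11).

**Stage 3: outgrowing the deficit.** For $n>m$, put
$$h_n=t_{n-1},\qquad t_n=h_{n-1}+rh_n.$$
By (8), $g_n=g_{n-1}/\delta$. We claim that $h_{m+i}\le2^ic$ and $t_{m+i}\le2^{i+1}c$ for all $i\ge0$. This holds for $i=0$, and the inductive step is
$$h_{m+i}=t_{m+i-1}\le2^ic,\qquad t_{m+i}\le2^{i-1}c+\tfrac32\,2^ic=2^{i+1}c.$$
Since $g_{m+i}\ge c/\delta^{i+2}$, it follows that
$$u_{m+i}\le\delta(2\delta)^{i+1}.\tag{12}$$

In particular, $h_n\le\delta g_{n-1}$ for $n>m$. So $T(g_{n-1},h_n)=g_{n-1}=\delta g_n$, which gives (3). From (5) and from (10) for $n-1$,
$$rB_n\le r(B_{n-2}+g_{n-1})+rh_n\le A_{n-1}+h_{n-1}+rh_n,$$
which is (9).

By (12), $u_n\to0$. Choose $L$ with $r/(1+u_L)\ge\kappa$. Strategy 1 then forces $\kappa$ and uses at most $2L+2$ features. ∎

**Remark 2.** Theorem 1 does not depend on allowing a zero-cost feature. For fixed $K$, the instances of Sec. 3.1 have at most some number $n$ of samples, and neither $n$ nor the final estimate depends on the algorithm. Replacing the feature $0$ by $\epsilon>0$ preserves the curvature of $T$ and changes the cost of every schedule by at most $n\epsilon$.

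## 5. Lower Bounds for Smaller Curvature

For $\Gamma<2/3$, the deficit in Stage 3 grows faster than the tails. Strategy 1 is still useful if we aim for a smaller ratio.

**Theorem 2.** For every $\Gamma\in[1/2,2/3)$,
$$\rho^*(\Gamma)\ge\max\Big\{\frac52,\ \frac{3+\sqrt{4/\Gamma-3}}2\Big\}>1+\frac1\Gamma-0.382.$$
At $\Gamma=1/2$, the bound $(3+\sqrt5)/2$ holds even over the submodular costs that charge the largest weight in a batch.

*Proof.* The bound $5/2$ follows from Theorem 1 and Lemma 1.

For the other bound, let $\beta_0>0$ solve $\beta_0(1+\beta_0)=\delta$. Take $\beta\in(0,\beta_0)$ and $\kappa=1+\beta$, so that $\beta\kappa<\delta\le1$. Use Strategy 1 with $h_1=1$, $S_0=0$ and
$$g_n=\frac{h_n+S_{n-1}}\beta,\qquad S_n=S_{n-1}+g_n-\kappa h_n,\qquad h_{n+1}=\frac{g_n}\delta.$$

Put $y_n=S_n/h_{n+1}$, so $y_0=0$. With $y=y_{n-1}$, the recursion gives
$$(1+y)(y_n-y)=(\delta-y)(1+y)-\delta\beta(\kappa-y).$$
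The right side is concave in $y$. It equals $\delta(1-\beta\kappa)>0$ at $y=0$ and $\delta-\beta\kappa>0$ at $y=\beta$. So $y_n$ increases by at least a fixed positive amount in each step taken from $[0,\beta]$. Let $L$ be the first index with $y_L\ge\beta$.

For $n\le L$ we have $S_{n-1}\ge0$, and hence $T(g_{n-1},h_n)=h_n\le\beta g_n\le\delta g_n$. So (3) holds. By (4), $B_n\le h_1+\dots+h_n$, and therefore $A_n-\kappa B_n\ge S_n$.

If the player splits block $n$, (6) gives
$$P-\kappa Q\ge S_{n-1}+h_n-\beta g_n=0.$$
If it never splits, (7) gives
$$P-\kappa Q\ge S_L-\beta h_{L+1}\ge0.$$

Lemma 2, with $\beta\uparrow\beta_0$, now yields the bound $2+\beta_0=(3+\sqrt{4/\Gamma-3})/2$. Its distance from $1+1/\Gamma$ is $\delta-\beta_0=\beta_0^2\le(3-\sqrt5)/2<0.382$. The last assertion holds because $T$ is the maximum when $\Gamma=1/2$. ∎

Longer blocks give a stronger bound at $\Gamma=1/2$. By Lemma 1, this is the worst case over all functions satisfying Assumption 1.

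**Theorem 3.** Let $\psi=1.3247\ldots$ be the real root of $\psi^3=\psi+1$. Then
$$\rho^*(1/2)\ge1+\psi^2=2.7548\ldots$$

*Proof.* Fix $\eta\in(0,1/2)$ and put $\kappa=\psi^2-\eta$. Since $\psi^2-1=1/\psi$, we have $\kappa-1=1/\psi-\eta$. Define
$$H_n=\psi^n,\qquad s_n=\frac{n\eta}{2\psi},\qquad M_n=\psi^2+(\psi-1)s_n.$$
Let $L$ be the first index with $s_L\ge\kappa-1$. For $n<L$ we have $s_n<1/\psi$, and so $\psi<M_n<2$.

Fix an integer $k\ge1+4/\eta$. For $0\le n<L$, let $1=z_{n,1}<\dots<z_{n,k}=M_n$ be equally spaced. Consecutive values differ by at most $\eta/4$. Put $z_{L,1}=1$.

**The cost function.** For each *level* $n\in\{0,\dots,L\}$ and each $q\in\{1,\dots,k\}$, create a block $X_{n,q}$ of new, distinct features. It has length $k$ if $n<L$ and length one if $n=L$. Add a filler. There are two kinds of priced *bundles*.

- For each position $i$ of $X_{n,q}$, a *prefix bundle* contains the first $i$ features of $X_{n,q}$ and all features of level $n-1$ in positions greater than $q$. Its price is $z_{n,i}H_n$.
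- For each $n<L$, a *tail bundle* contains all features of level $n$ in positions greater than $1$. Its price is $\psi H_n$.

Let $f(\mathcal X)$ be the least total price of bundles covering the non-filler features in $\mathcal X$. This function satisfies Assumption 1. It ignores multiplicities, so it is bounded and has curvature $1/2$. By inspection:

$(*)$ Every bundle containing a feature of level $n$ and position $i$ costs at least $\min\{z_{n,i},\psi\}H_n$.

**The payments.** Number the rounds from $0$. After seeing the player's cut position $p_n$, the adversary chooses a comparison cut $q_n$. It presents $X_{n,q_{n-1}}$ in round $n$, with $q_{-1}=k$. One prefix bundle covers the comparison batch of round $n$, so that batch costs at most $z_{n,q_n}H_n$.

Put $D_n=\min\{z_{n,q_n},\psi\}H_n$ if $p_n<q_n$, and $D_n=0$ otherwise. Let $D_{-1}=0$. We claim that the player's payment in round $n$ is at least
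$$D_{n-1}+z_{n,p_n}H_n.\tag{13}$$

Consider any cover of its batch. The first feature of the current block lies only in prefix bundles of that block, so one of these is used. If this bundle reaches position $p_n$, it costs at least $z_{n,p_n}H_n$. Otherwise a second bundle covers position $p_n$, and by $(*)$ the two cost at least $2H_n\ge z_{n,p_n}H_n$.

If $p_{n-1}<q_{n-1}$, the batch also contains position $q_{n-1}$ of the previous block. No bundle meeting the current block contains that feature. By $(*)$, covering it costs at least a further $D_{n-1}$. This proves (13).

**The strategy.** Let $P_n$ be the player's total payment before round $n$, and put
$$V_n=P_n+D_{n-1}-\kappa\sum_{j<n}z_{j,q_j}H_j.$$
Then $V_0=0$, and (13) gives
$$V_{n+1}\ge V_n+(z_{n,p_n}-\kappa z_{n,q_n})H_n+D_n.$$
We maintain $V_n\ge s_nH_n$ until the play stops. In a round $n<L$, write $s=s_n$, $M=M_n$ and $z=z_{n,p_n}$. The invariant for the next round is $V_{n+1}/H_n\ge\psi s+\eta/2$.

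*Case 1: $p_n=k$.* Choose $q_n=1$. Then $V_{n+1}/H_n\ge s+M-\kappa=\psi s+\eta$.

*Case 2: $p_n<k$ and $s+z+\psi\ge\kappa M$.* Choose $q_n=k$, present a single filler and stop. By $(*)$, the player's last batch costs at least $\psi H_n$. Hence $P-\kappa Q\ge(s+z+\psi-\kappa M)H_n\ge0$.

*Case 3: $p_n<k$ and $s+z+\psi<\kappa M$.* Choose $q_n=p_n+1$. Using $z\le z_{n,q_n}\le z+\eta/4$, $\kappa<2$ and $z\ge1$, we get
$$V_{n+1}/H_n\ge s+\min\{z,\psi\}-z/\psi+\eta/2.$$
It remains to show that $\min\{z,\psi\}-z/\psi\ge(\psi-1)s$. If $z\le\psi$, this follows from $z\ge1$ and $s<1/\psi$. If $z>\psi$, it follows from
$$z<\psi^2M-\psi-s=\psi^2-\psi(\psi-1)s,$$
where the equality uses $\psi^3=\psi+1$.

If round $L$ is reached, the adversary stops after its one-item block. Then (13) gives $P-\kappa Q\ge(s_L+1-\kappa)H_L\ge0$.

The strategy therefore forces $\kappa$. Apply Lemma 2 and let $\eta\to0$. ∎

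## 6. A Numerical Example

A few features already come close to the bound of Theorem 1. Table 1 shows the construction of Sec. 4.2 for $\Gamma=4/5$ and $L=4$.

| $n$ | $h_n$ | $g_n$ | $t_n$ | $P$ after a split | Bound on $Q$ after a split |
|---|---|---|---|---|---|
| 1 | 0.25 | 1 | 0.3125 | 1.25 | 1 |
| 2 | 2 | 10.75 | 2.3125 | 13.75 | 11 |
| 3 | 2.6875 | 44.5 | 5 | 58.9375 | 47.15 |
| 4 | 5 | 178 | 8.9375 | 239.25 | 191.4 |

*Table 1. In every row, the last two columns have ratio $1.25=1/\Gamma$.*

A player who never splits receives a final item of weight $712$. It pays $946.25$, while $Q\le764.15$. So on these ten features, including the filler, no deterministic algorithm is $2.238$-competitive. WTA guarantees $2.25$, and the earlier lower bound was $1.25$.

## 7. Conclusions and Future Research Directions

For $\Gamma\in[2/3,1)$, no deterministic algorithm improves on WTA's guarantee over the class of monotone subadditive costs of curvature $\Gamma$. For $\Gamma<2/3$ we have not determined the optimal ratio, although any improvement must be smaller than $0.382$. We do not know whether $2/3$ is a true threshold or only a limit of our construction. By Lemma 2, forcing ratios approaching $1/\Gamma$ in the cutting game, for sublinear costs of curvature $\Gamma$ with a filler, would extend Theorem 1.

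Theorem 1 uses several kinds of samples, and its cost functions need not be submodular. It does not determine the optimal ratio for submodular costs, or for a particular function such as $\sqrt{|\mathcal X|}$. Our adversary also reacts to the algorithm's decisions, so the bounds do not cover randomized algorithms facing a fixed input.
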